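# Piecewise Stationary Bandits under Spectral Risk Criteria and Time-Averaged Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed piecewise stationary bandits are usually analyzed under a bound on the $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$, that holds in every regime. We ask what remains when the moments are bounded only on average over time. We consider $K\ge2$ arms, a budget of $M\ge3$ regimes and a horizon $T\ge MK$, with spectral risk criteria of bounded spectrum, bounded risk values, and regret averaged over rounds. (i) We show that a short regime can hide an improvement in a rare large reward. For the mean, this forces regret $\Omega((MK/T)^{\epsilon/(1+2\epsilon)})$, even when all gaps and changes have constant size. (ii) For every such criterion and every $L^s$ time average with $s\ge1$, we determine the worst-case and the fixed-gap minimax regret within a factor $O(\log^{3/2}T)$. The upper bounds are non-constructive. (iii) The exponent depends on risk aversion. If the best $u$-fraction of outcomes has weight of order $u^\gamma$, the usual worst-case exponent $\epsilon/(1+\epsilon)$ survives plain averaging if and only if $\gamma(1-\epsilon^2)\ge1$. For CVaR it always survives.

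## 1 INTRODUCTION

In a multi-armed bandit, a learner repeatedly chooses one of $K$ reward distributions and observes a sample from that distribution alone. When the distributions change at unknown times, the learner must keep revisiting arms that it has already found to be poor. The cost of these visits depends on how quickly an improvement shows in the data.

Bhatt, Fang and Li (2023) study this problem with heavy tails and risk criteria. For $M$ regimes and horizon $T$, they give normalized regret bounds of order $\widetilde O(\sqrt{MK/T})$ for fixed gaps and $\widetilde O((MK/T)^{\epsilon/(1+\epsilon)})$ in the worst case. Their objective and their stability assumption are both written in terms of time-averaged distributions. Their moment bound, however, is imposed on each regime, however short. We determine how far that requirement can be weakened before the two exponents change.

**Motivating Example:** A fund allocates capital among trading strategies. Long records support a bound on the long-run second moment of returns, but allow much larger moments during a brief market dislocation. In such a period a dormant strategy may become the best one through occasional large gains, while looking unchanged on most days. The fund must decide how much to spend on monitoring it.

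### 1.1 MAIN CONTRIBUTIONS

Let $\nu_t$ be the largest $(1+\epsilon)$-th moment among the arms at time $t$. We bound the time average of $\nu_t^s$, so that $s=1$ is plain averaging and $s=\infty$ is the usual assumption. The criteria are spectral with bounded spectrum, and risk values are bounded. Our regret is the average per-round loss in risk value. For the mean, it equals the pseudo-regret of Bhatt et al. (2023).

1. We prove a lower bound that is polynomially larger than both rates above for the mean with $s=1$. Two change points suffice. With $\epsilon=1$ and two arms, it gives cumulative regret $\Omega(T^{2/3})$ on instances whose gaps are at least $1/2$.

2. For $M\ge3$, we determine the minimax regret of every such criterion within $O(\log^{3/2}T)$. The upper bounds need no detectability or spacing assumption. Table 1 lists the resulting exponents.

3. We show that a single change point leaves the worst-case upper bound intact up to logarithms. We also bound the damage suffered by any policy that keeps the square-root guarantee on easy instances.

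| Criterion | Worst case | Fixed gaps |
|---|---|---|
| Any, $s=\infty$ | $\frac{\epsilon}{1+\epsilon}$ | $\frac12$ |
| Mean, $s=1$ | $\frac{\epsilon}{1+2\epsilon}$ | $\frac{\epsilon}{1+2\epsilon}$ |
| Upper-tail weight $\asymp u^\gamma$, $s<\infty$ | $\min\{\frac{\epsilon}{1+\epsilon},\frac{\theta}{1+2\theta}\}$ | $\min\{\frac{s\epsilon}{1+s\epsilon},\frac{\theta}{1+2\theta}\}$ |
| CVaR, $s<\infty$ | $\frac{\epsilon}{1+\epsilon}$ | $\min\{\frac{s\epsilon}{1+s\epsilon},\frac12\}$ |

Table 1: Exponent of $MK/T$ in the minimax regret for $M\ge3$, where $\theta=s(\gamma(1+\epsilon)-1)$.

### 1.2 LITERATURE

Bubeck et al. (2013) treat stationary heavy-tailed bandits, and Cassel et al. (2018) treat general risk criteria. The piecewise stationary heavy-tailed results of Bhatt et al. (2023) and Genalti et al. (2025) use moment bounds that are uniform in time. Alami et al. (2023) study our notion of regret with Bernoulli rewards.

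Wei et al. (2016) and Zhang (2026) consider cumulative variance budgets for the mean. Our order $(MK/T)^{1/3}$ for the mean with $\epsilon=s=1$ is the one known for a variation budget of size $M$ (Gur et al., 2014). That lower bound uses many small changes, whose number grows polynomially in $T$. Ours uses at most $M-1$ changes.

Our lower bounds combine the hidden-window argument of Garivier and Moulines (2011) and Wei et al. (2016) with two-point laws as in Bubeck et al. (2013). Related trade-offs for an unknown scale in stationary bandits appear in Hadiji and Stoltz (2023) and Genalti and Metelli (2026).

Our upper bounds use the information-theoretic analysis of Thompson sampling by Russo and Van Roy (2016), which Min and Russo (2023) applied to changing optimal arms. The passage from Bayesian to minimax regret follows Bubeck et al. (2015). Bubeck and Sellke (2020) use a related asymmetric comparison with the posterior mean. We add a one-sided continuity bound for spectral risk, combined with a separate information bound at each reward threshold.

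## 2 PROBLEM FORMULATION

There are $K\ge2$ arms and $T$ rounds. The rewards $X_{k,t}\sim F_{k,t}$ are independent, and their laws are fixed in advance. At time $t$, a possibly randomized policy chooses an arm $\pi_t$ and observes its reward.

### 2.1 BANDIT MODEL

#### 2.1.1 PIECEWISE STATIONARY

The horizon consists of at most $M$ intervals, on each of which all $K$ laws are constant. We assume $T\ge MK$ and write $\kappa=MK/T$.

#### 2.1.2 HEAVY-TAIL REWARDS

Fix $\epsilon\in(0,1]$ and $s\in[1,\infty]$. Put
$$p=1+\epsilon,\qquad a=\frac{\epsilon}{1+\epsilon},\qquad a_s=\frac{s\epsilon}{1+s\epsilon},\qquad \nu_t=\max_k\mathbb E|X_{k,t}|^p,$$
with $a_\infty=1$.

**Assumption 1** (Time-averaged moments). *We have $\frac1T\sum_t\nu_t^s\le1$. For $s=\infty$, this means $\max_t\nu_t\le1$.*

The assumption becomes weaker as $s$ decreases.

#### 2.1.3 RISK FUNCTION AS PERFORMANCE MEASURE

**Definition 1.** *Let $g:[0,1]\to[0,1]$ be convex, nondecreasing and $L$-Lipschitz, with $g(0)=0$ and $g(1)=1$. For an integrable law $F$ with survival function $S_F$, define*
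$$U(F)=\int_0^\infty g(S_F(x))\,dx-\int_{-\infty}^0\big(1-g(S_F(x))\big)\,dx .$$

These are the spectral risk measures (Acerbi, 2002) with bounded spectrum, signed so that larger values are better. The number $g(u)$ is the weight of the best $u$-fraction of outcomes. By convexity, $g(u)/u$ is nondecreasing and $g(u)\le u$. The function $U$ is positively homogeneous, and
$$U(G)-U(F)=\int_{\mathbb R}\big(g(S_G(x))-g(S_F(x))\big)\,dx. \tag{1}$$
In particular, $U$ is $L$-Lipschitz in the Wasserstein-1 distance.

**Assumption 2** (Bounded risk values). *For all $k$ and $t$, $|U(F_{k,t})|\le1$.*

When $s=\infty$, this is automatic up to the factor $L$.

### 2.2 OBJECTIVE VIA REGRET

The regret of a policy is
$$\mathcal R_\pi(T)=\frac1T\,\mathbb E\sum_{t=1}^T\Big(\max_kU(F_{k,t})-U(F_{\pi_t,t})\Big). \tag{2}$$
For nonlinear $U$, Bhatt et al. (2023) instead compare the risks of two pooled mixtures, and control the difference through gap-weighted counts of suboptimal plays. All our statements concern (2).

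Let $\mathcal C_s$ be the class of instances with at most $M$ regimes that satisfy Assumptions 1 and 2. For $\Delta\in(0,1/2]$, let $\mathcal C_{s,\Delta}$ be the subclass in which the best arm leads every other arm by at least $\Delta$ at all times. We write
$$\mathcal R^*(\mathcal C)=\inf_\pi\sup_{\mathcal C}\mathcal R_\pi(T),$$
where the policy may depend on $g$ and on all parameters of the class.

### 2.3 EXAMPLES OF RISK FUNCTIONS

1. **Mean.** Here $g(u)=u$. Any mixture of spectral criteria that puts positive weight on the mean has $g(u)\asymp u$.

2. **Power criteria.** Here $g(u)=u^\gamma$ with $\gamma\ge1$. For integer $\gamma$, $U$ is the expected minimum of $\gamma$ independent rewards.

3. **CVaR.** The average of the worst $\alpha$-fraction of outcomes, $\alpha\in(0,1)$, has $g(u)=(u-1+\alpha)_+/\alpha$.

## 3 LIMITS OF CHANGE DETECTION FOR HEAVY-TAILS

We first describe an improvement that is hard to detect. We then show that new mass in the upper tail is the only obstruction of this kind. All proofs are in the supplementary material.

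### 3.1 HIDDEN IMPROVEMENTS

For $q\in(0,1]$ with $g(q)>0$, let $G_q$ pay $1/g(q)$ with probability $q$, and zero otherwise. Then $U(G_q)=1$, yet about $1/q$ pulls are needed to distinguish $G_q$ from the constant zero.

Fix $\phi\in(0,1]$ and a segment of $n$ rounds with $\phi n\ge2$. Mark $J=\lfloor n/H\rfloor$ disjoint windows of length $H=\lfloor\phi n/2\rfloor$, and consider two scenarios.

- In the *quiet* scenario, arm 1 always pays $1/2$ and the other arms pay zero.
- The *burst* scenario differs only in that a uniformly chosen arm $k\ge2$ has law $G_q$ during a uniformly chosen window.

**Proposition 1** (Cost of Monitoring). *Let $R_0$ and $R_1$ be the expected cumulative regrets of a policy in the quiet and burst scenarios. Then*
$$R_1+\Big(1+\frac{q\phi^2n}{K}\Big)R_0\ \ge\ \frac{\phi n}{8}.$$

The $p$-th moment of $G_q$ is $q/g(q)^p$. For $s<\infty$, Assumption 1 therefore allows bursts on a fraction of the horizon of order
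$$\lambda(q)=\big(g(q)^p/q\big)^s.$$
This function is continuous and nondecreasing on $(0,1]$, with $\lambda(1)=1$ and $\lambda(q)\le q^{s\epsilon}$. Hence there is a unique $q_*\in(0,1]$ with $q_*\lambda(q_*)^2=\kappa$. Define the *monitoring rate*
$$r=\lambda(q_*)=\sqrt{\kappa/q_*}. \tag{3}$$
Since $\kappa^{1/(1+2s\epsilon)}\le q_*\le1$,
$$\sqrt\kappa\ \le\ r\ \le\ \kappa^{s\epsilon/(1+2s\epsilon)}, \tag{4}$$
with equality on the right for the mean. For $s=\infty$, set $q_*=1$ and $r=\sqrt\kappa$.

### 3.2 DISCUSSION & ANALYSIS

Write $\tau_F(x)=S_F(x)$ for $x\ge0$ and $\tau_F(x)=1-S_F(x)$ for $x<0$. For laws $F,G$ on $[-b,b]$, with $b\ge2$, put
$$d(x)=\Big|\sqrt{\tau_F(x)}-\sqrt{\tau_G(x)}\Big|,\qquad h=\int_{-b}^b\frac{d(x)^2}{1+|x|}\,dx. \tag{5}$$
Let $\mathcal X=\{1,2,4,\dots\}\cap[1,b]$. Set $\ell=1$ if $\epsilon<1$, and $\ell=\sqrt{\log(1+b)}$ if $\epsilon=1$.

**Proposition 2** (One-Sided Continuity). *Let $\nu_F,\nu_G$ be the absolute $p$-th moments of $F,G$. For a constant $C=C(\epsilon,L)$,*
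$$|U(G)-U(F)|\le C\ell\,(1+\nu_F+\nu_G)^{1/p}h^a, \tag{6}$$
$$U(G)-U(F)\le C\ell\,(1+\nu_F)^{1/p}h^a+\sum_{x\in\mathcal X}x\,g(\tau_G(x))\,\mathbb 1\{\tau_G(x)>4\tau_F(x)\}. \tag{7}$$

The first term of (7) does not involve the moment of the new law $G$. The remaining sum involves only its upper tail, discounted by $g$. This is how risk aversion can make changes cheaper to track.

## 4 MINIMAX REGRET

### 4.1 TRUNCATION AND POSTERIOR SAMPLING

For the upper bounds, clip each reward to $[-b,b]$ with $b=T^{2/\epsilon}$, and round it toward zero to a multiple of $1/T$. By the minimax theorem, it then suffices to bound the Bayesian regret under each finitely supported prior on the rounded instances.

Given such a prior, let $\mathbf F$ be the true instance. Let $k_t^*$ be its best arm at time $t$, with ties broken by index, and let $\mathcal H_t$ be the history of earlier actions and rewards. Thompson sampling draws $\mathbf F'$ from the posterior, independently of $\mathbf F$ given $\mathcal H_t$. It plays the arm $A_t$ that is best in $\mathbf F'$ at time $t$.

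### 4.2 DISCUSSION & ANALYSIS

Put
$$P_t(k)=\mathbb P(k_t^*=k\mid\mathcal H_t),\qquad \bar F_{k,t}=\mathbb E[F_{k,t}\mid\mathcal H_t].$$
Let $d_{k,t}$ and $h_{k,t}$ be the quantities (5) for the pair $\bar F_{k,t},F_{k,t}$.

**Proposition 3** (Information at One Threshold). *There is a universal constant $C$ such that, for every $x$,*
$$\frac1T\sum_t\mathbb E\,d_{A_t,t}(x)^2\le C\kappa\log T,\qquad \frac1T\sum_t\mathbb E\big[KP_t(k_t^*)\,d_{k_t^*,t}(x)^2\big]\le C\kappa\log T.$$

The policy does not depend on $x$. We can therefore integrate these bounds over thresholds without paying for the entropy of entire distributions.

### 4.3 MAIN RESULTS

**Theorem 1** (Minimax Regret). *Let $U$ be as in Definition 1, and let $\epsilon\in(0,1]$, $s\in[1,\infty]$, $\Delta\in(0,1/2]$, $K\ge2$, $M\ge3$ and $T\ge MK$. Then*
$$c\,(\kappa^{a}+r)\ \le\ \mathcal R^*(\mathcal C_s)\ \le\ C\,(\kappa^{a}+r)\log^{3/2}T, \tag{8}$$
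$$c\,(\kappa^{a_s}+r)\ \le\ \mathcal R^*(\mathcal C_{s,\Delta})\ \le\ C\,(\kappa^{a_s}+r)\log^{3/2}T. \tag{9}$$
*Here $c>0$ is universal, and $C$ depends only on $\epsilon$, $L$ and, in (9), $\Delta$. The upper bounds also hold for $M\le2$. The lower bound in (9) holds even if every change of an arm's law must move its risk by at least $1/4$.*

In each line, the first term is the cost of finding the best arm within a regime. The second is the cost of noticing that a discarded arm has improved. The last assertion shows that a detectability condition, such as Assumption 4 of Bhatt et al. (2023), does not remove these costs.

**Corollary 1.** *In the setting of Theorem 1, let $s<\infty$ and $g(u)\asymp u^\gamma$, and put $\theta=s(\gamma p-1)$. Then $r\asymp\kappa^{\theta/(1+2\theta)}$. The fixed-gap exponent is strictly below $1/2$. The worst-case exponent equals $\epsilon/(1+\epsilon)$ if and only if*
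$$\theta(1-\epsilon)\ge\epsilon .$$

For the mean, the condition is $s(1-\epsilon)\ge1$. Thus, when $\epsilon<1$, the uniform moment bound can be relaxed to an $L^{1/(1-\epsilon)}$ average and to no smaller $s$. When $\epsilon=1$, no finite $s$ suffices. For $s=1$, the condition is $\gamma(1-\epsilon^2)\ge1$.

**Corollary 2.** *In the setting of Theorem 1, let $U$ be CVaR at a fixed level. The worst-case exponent is $\epsilon/(1+\epsilon)$ for every $s$. The fixed-gap exponent is $\min\{a_s,1/2\}$, which equals $1/2$ if and only if $s\epsilon\ge1$.*

For example, take $\epsilon=s=1$ with $K$ and $M\ge3$ fixed. Up to logarithms, the cumulative minimax regret is $T^{2/3}$ for the mean, $T^{4/7}$ for the expected minimum of two rewards, and $T^{1/2}$ for CVaR.

#### 4.3.1 ONE CHANGE POINT, AND THE PRICE OF EXPLORING LESS

A burst needs both a beginning and an end. The next result shows that the restriction $M\ge3$ in (8) cannot be dropped.

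**Proposition 4.** *If $M\le2$, then for every $s\ge1$,*
$$\mathcal R^*(\mathcal C_s)\le C(\epsilon,L)\,(K/T)^a\log^{5/2}T.$$

A policy tuned for uniform moments can do polynomially worse than the rates of Theorem 1.

**Proposition 5.** *Let $s<\infty$ and $K/(16T)\le\rho\le1/16$. Suppose a policy has regret at most $\rho$ on the stationary instance with constant rewards $(1/2,0,\dots,0)$. Let $q$ solve $q\lambda(q)=K/(16\rho T)$. Then the policy has regret at least $\lambda(q)/16-\rho$ on some instance in $\mathcal C_{s,1/2}$ with $M=3$.*

Consider the mean with $s=1$, fixed $K$ and $M=3$. Any policy that meets the $\widetilde O(T^{-1/2})$ fixed-gap guarantee of Bhatt et al. (2023) has regret $\widetilde\Omega(T^{-a/2})$ on this class. This is half the worst-case exponent available under uniform moments.

## 5 CONCLUSION & FUTURE WORK

Time-averaged moment bounds allow improvements to hide in rare gains. For spectral criteria with bounded spectrum and bounded risk values, the resulting cost is given by (3). It is largest for the mean and of the smallest possible order for CVaR.

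Several questions remain. (i) Our upper bounds prove the existence of policies that know $M$, $s$ and $\epsilon$, but give no efficient implementation. (ii) A factor $\log^{3/2}T$ separates the bounds. (iii) For nonlinear criteria, we have not determined the regret between pooled mixtures. (iv) Non-spectral criteria, including mean-variance, are not covered.

# Supplementary Materials

## Notation

Constants $C$ may change between lines. They depend only on $\epsilon$, $L$ and, in the fixed-gap argument, $\Delta$. In particular, they do not depend on $s$.

In Section 7, $\mathbf E$ and $\mathbf P$ include an independent uniform choice of $t\in\{1,\dots,T\}$. Under these symbols we omit the time index from arms, laws and distances.

## 6 Proof of Lower Bounds

### 6.1 Hidden Improvements

*Proof of Proposition 1.* Fix the internal randomness of the policy. The claimed inequality is linear, so we may average over this randomness afterwards.

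Let $N_{j,k}\le H$ be the number of pulls of arm $k\ge2$ in window $j$ in the quiet scenario. Then $\sum_{j,k}N_{j,k}\le2R_0$.

Suppose the burst is placed at $(j,k)$. With probability $(1-q)^{N_{j,k}}$, the policy sees exactly the quiet trajectory. It then loses at least $1/2$ in each of $H-N_{j,k}$ rounds. Its expected regret is therefore at least
$$\tfrac12(1-qN_{j,k})(H-N_{j,k})\ge\tfrac12\big(H-(1+qH)N_{j,k}\big).$$
There are $J(K-1)\ge K/(2\phi)$ placements. Averaging over them gives
$$R_1\ge\frac H2-\frac{2\phi(1+qH)}{K}R_0.$$
The result follows from $\phi n/4\le H\le\phi n/2$ and $2\phi/K\le1$. ∎

*The term $r$ in Theorem 1.* Put $m=\lfloor(M-1)/2\rfloor$ and $n=\lfloor T/m\rfloor$. Since $M/4\le m\le M/2$,
$$T/M\le n\le4T/M,\qquad mn\ge T/2.$$
Take $q=q_*$ and $\phi=r$. Then $\phi n\ge K/\sqrt\kappa\ge2$ and $q\phi^2n/K\le4$.

In each of $m$ segments of length $n$, independently choose the quiet or the burst scenario with equal probability. Keep the remaining rounds quiet. There are at most $2m+1\le M$ regimes. All risk values lie in $\{0,1/2,1\}$, the best arm leads by at least $1/2$, and every change moves a risk by 1.

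Bursts occupy a fraction at most $r/2$ of the horizon. If $s<\infty$, then $\nu_t^s=1/r$ during bursts and $\nu_t^s\le1/2$ otherwise. If $s=\infty$, all rewards lie in $[0,1]$. In both cases, every realization belongs to $\mathcal C_{s,1/2}$.

Given the past, the policy's continuation is a policy for the next segment, whose scenario is independent of that past. Proposition 1 gives $R_1+5R_0\ge rn/8$, and hence $(R_0+R_1)/2\ge rn/80$. Summing over segments shows that the average of (2) over this prior is at least $r/160$. ∎

*Proof of Proposition 5.* Take $n=T$ and $\phi=\lambda(q)$. Then $\phi T\ge K/(16\rho)\ge2$. As above, each burst instance belongs to $\mathcal C_{s,1/2}$ with $M=3$. Proposition 1 with $R_0\le\rho T$ gives
$$\frac{R_1}T\ge\frac\phi8-\rho-\frac{q\phi^2\rho T}{K}=\frac\phi{16}-\rho .$$
Some placement of the burst attains at least this average. ∎

### 6.2 Finding the Best Arm

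This part reflects the construction of Bubeck et al. (2013) into the lower tail. Fix $\phi\in[\kappa/2,1]$ and $\eta\in(0,1/2]$, and put
$$n=\lfloor\phi T/M\rfloor\ge\frac{\phi T}{2M},\qquad q=\frac{\kappa}{4\phi},\qquad B=\frac{\eta}{1-g(1-q)}\le\frac\eta q .$$
Let $G^-$ pay $-B$ with probability $q$, and zero otherwise. Its risk is $-\eta$, and its $p$-th absolute moment is at most $\eta^pq^{-\epsilon}$.

In each of $M-1$ segments of length $n$, an independent uniformly chosen arm pays zero and all other arms have law $G^-$. In the remaining rounds, arm 1 pays $\eta$ and the others pay $-\eta/2$.

Fix a segment and condition on the past. Let $N_k$ count the pulls of arm $k$ in the segment. Let $\mathbb E_k$ refer to the case where arm $k$ is best, and $\mathbb E_0$ to a reference run in which all arms have law $G^-$.

Couple the two runs by replacing the rewards of arm $k$ with zero. They agree unless the reference run observes a loss on arm $k$, which has probability at most $q\,\mathbb E_0N_k$. Since $qn\le K/4$,
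$$\frac1K\sum_k\mathbb E_kN_k\le\frac{1+qn}{K}\sum_k\mathbb E_0N_k\le\frac{3n}4 .$$
The average regret is therefore at least
$$\frac{(M-1)n\eta}{4T}\ge\frac{\phi\eta}{12}.$$

For (8), take $\phi=1$ and $\eta=(\kappa/4)^a/2$. All moments are at most 1, so the instances lie in $\mathcal C_\infty\subseteq\mathcal C_s$. The regret is at least $\kappa^a/48$.

For (9), there is nothing more to prove if $s\epsilon\ge1$, because then $\kappa^{a_s}\le\sqrt\kappa\le r$. Otherwise take $\eta=1/2$ and $\phi=(\kappa/4)^{a_s}\ge\kappa/2$. Then $\phi=q^{s\epsilon}$, and
$$\frac1T\sum_t\nu_t^s\le2^{-ps}\big(\phi q^{-s\epsilon}+1\big)\le1 .$$
The instances lie in $\mathcal C_{s,1/2}$, and every change moves a risk by at least $1/4$. The regret is at least $\kappa^{a_s}/48$.

Together with Section 6.1, this proves both lower bounds in Theorem 1. ∎

## 7 Proof of Upper Bounds

### 7.1 Continuity and Information

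*Proof of Proposition 2.* We may assume $h>0$. For $\mu\ge1$, let $E_\mu$ be the set of $x\in[-b,b]$ at which both $\tau_F(x)$ and $\tau_G(x)$ are at most $\mu(1+|x|)^{-p}$. On this set,
$$|\tau_F(x)-\tau_G(x)|\le\min\Big\{2d(x)\sqrt\mu\,(1+|x|)^{-p/2},\ \mu(1+|x|)^{-p}\Big\}.$$
For $y>0$, use the first bound and Cauchy–Schwarz where $1+|x|\le y$, and the second bound elsewhere. This gives
$$\int_{E_\mu}|\tau_F-\tau_G|\le C\ell\sqrt{h\mu\,y^{1-\epsilon}}+C\mu y^{-\epsilon}.$$
Choosing $y=(\mu/h)^{1/p}$, we obtain
$$\int_{E_\mu}|g(S_G)-g(S_F)|\le C\ell\mu^{1/p}h^a. \tag{10}$$

By Markov's inequality, $\tau_F(x)\le4(1+\nu_F)(1+|x|)^{-p}$, and likewise for $G$. Taking $\mu=4(1+\nu_F+\nu_G)$ in (10) and using (1) proves (6).

For (7), take $\mu=64(1+\nu_F)$ and consider a point $x\in[-b,b]$ where the integrand of (1) is positive.

- If $x<0$, then $\tau_G(x)<\tau_F(x)$, so $x\in E_\mu$.
- If $0\le x<1$, then $\mu(1+x)^{-p}\ge1$, so $x\in E_\mu$.
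- If $x\in[x',2x')$ with $x'\in\mathcal X$ and $\tau_G(x')\le4\tau_F(x')$, then
$$\tau_G(x)\le16(1+\nu_F)(1+x')^{-p}\le\mu(1+x)^{-p},$$
so again $x\in E_\mu$.

Each remaining interval $[x',2x')$ contributes at most $x'g(\tau_G(x'))$ to (1). Adding (10) proves (7). ∎

*Proof of Proposition 3.* Fix $x$ and write $\tau_{k,t}=\tau_{F_{k,t}}(x)$ and $\bar\tau_{k,t}=\tau_{\bar F_{k,t}}(x)$. Let $Z$ be a function of $\mathbf F$ with at most $N$ values, and put $\tau^Z_{k,t}=\mathbb E[\tau_{k,t}\mid\mathcal H_t,Z]$.

The arm $A_t$ is independent of $\mathbf F$ given $\mathcal H_t$. The tail event at $x$ for the observed reward thus has probability $\bar\tau_{A_t,t}$ given $(\mathcal H_t,A_t)$, and probability $\tau^Z_{A_t,t}$ given $(\mathcal H_t,A_t,Z)$. The chain rule for mutual information, data processing, and the Bernoulli inequality $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$ give
$$\sum_t\mathbb E\Big(\sqrt{\tau^Z_{A_t,t}}-\sqrt{\bar\tau_{A_t,t}}\Big)^2\le\sum_tI(Z;X_{A_t,t}\mid\mathcal H_t,A_t)\le\log N. \tag{11}$$
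Whenever $Z$ confines $\tau_{k,t}$ to an interval of length $1/T$, we have $|\tau_{k,t}-\tau^Z_{k,t}|\le1/T$, and so
$$d_{k,t}(x)^2\le2\Big(\sqrt{\tau^Z_{k,t}}-\sqrt{\bar\tau_{k,t}}\Big)^2+\frac2T. \tag{12}$$

First let $Z$ record $\lfloor T\tau_{k,t}\rfloor$ for all $k,t$. There are at most $M$ regimes, so $N\le(T(T+1)^K)^M$. Equations (11) and (12) give the first claim.

Next let $Z$ record $(k_t^*,\lfloor T\tau_{k_t^*,t}\rfloor)$ for all $t$. Now $N\le(TK(T+1))^M$, and (12) applies to $k=k_t^*$. Hence
$$\sum_t\mathbb E\big[\mathbb 1\{A_t=k_t^*\}\,d_{k_t^*,t}(x)^2\big]\le CM\log T.$$
Given $(\mathbf F,\mathcal H_t)$, the indicator has mean $P_t(k_t^*)$. Multiplying by $K/T$ gives the second claim. ∎

### 7.2 Regret Decomposition

It suffices to treat $s<\infty$. The case $s=\infty$ then follows by letting $s\to\infty$, using $\mathcal C_\infty\subseteq\mathcal C_s$ and (4).

**Rounding.** The operation in Section 4.1 increases no moment and adds no regime. Since $\nu_t\le T$, it moves each risk value by at most
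$$L\big(1/T+\nu_tb^{-\epsilon}\big)\le2L/T.$$
It therefore changes regret by at most $4L/T$, which the claimed bounds absorb.

We may assume $T\ge2L$, and $T\ge8L/\Delta$ in the fixed-gap case, since the bounds otherwise hold by enlarging $C$. The rounded risk values then lie in $[-2,2]$. In the fixed-gap case, the rounded gaps are at least $\Delta/2$.

**Reduction to priors.** There are finitely many deterministic policies for the rounded rewards. Each instance defines a bounded vector of regrets, indexed by these policies. Apply the minimax theorem to the simplex of randomized policies and the closed convex hull of these vectors. The minimax regret equals the supremum of the optimal Bayesian regret over finitely supported priors. We fix such a prior and analyze Thompson sampling.

**Two error terms.** Define
$$D_1=U(F_{k^*})-U(\bar F_{k^*}),\qquad D_2=U(\bar F_A)-U(F_A).$$
Let $\bar\nu_t=\mathbb E[\nu_t\mid\mathcal H_t]$, which bounds the $p$-th moment of every $\bar F_{k,t}$. Since $a/\epsilon=1/p$, Proposition 2 gives
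$$D_1\le C\ell\xi_1^a+\sum_{x\in\mathcal X}Y_x,\qquad D_2\le C\ell\xi_2^a, \tag{13}$$
where
$$\xi_1=(1+\bar\nu_t)^{1/\epsilon}h_{k^*},\qquad \xi_2=(1+\nu_t+\bar\nu_t)^{1/\epsilon}h_A,$$
$$Y_x=x\,g(\tau_{F_{k^*}}(x))\,\mathbb 1\{\tau_{F_{k^*}}(x)>4\tau_{\bar F_{k^*}}(x)\}.$$
Note that $\ell\le C\sqrt{\log T}$ and $|\mathcal X|\le C\log T$.

Finally, put $W=KP_t(k_t^*)$. Then
$$\mathbb E[W^{-1}\mid\mathcal H_t]=\frac{|\{k:P_t(k)>0\}|}{K}\le1. \tag{14}$$

**Lemma 1.** *If $0<\beta\le\min\{1/2,a_s\}$, then $\mathbf E\xi_1^\beta+\mathbf E\xi_2^\beta\le C\kappa^\beta\log T$.*

*Proof.* Integrating Proposition 3 against $dx/(1+|x|)$ gives
$$\mathbf E[Wh_{k^*}]+\mathbf Eh_A\le C\kappa\log^2T.$$
Put $v=\beta/(1-\beta)$, so that $v\le1$ and $v/\epsilon\le s$. By Hölder's inequality,
$$\mathbf E\xi_1^\beta\le\big(\mathbf E[Wh_{k^*}]\big)^\beta\Big(\mathbf E\big[(1+\bar\nu_t)^{v/\epsilon}W^{-v}\big]\Big)^{1-\beta}.$$
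The variable $\bar\nu_t$ is $\mathcal H_t$-measurable, so (14) and Jensen's inequality allow us to drop $W^{-v}$. Under $\mathbf P$, both $\nu_t$ and $\bar\nu_t$ have $L^s$ norm at most 1. The last factor is thus at most $2^{\beta/\epsilon}$.

The same Hölder inequality without $W$ applies to $\xi_2$, with last factor at most $3^{\beta/\epsilon}$. ∎

Write $q=q_*$, $B=1/g(q)$ and $u_x=\max\{1,x/B\}$. By (3) and the convexity of $g$,
$$(qB^p)^{-s}=r,\qquad x\,g(\tau)\le\frac xB\cdot\frac\tau q\quad\text{for }0\le\tau\le q. \tag{15}$$

**Lemma 2.** *For every $x\in\mathcal X$,*
$$\mathbf E\min\{1,Y_x\}\le Cu_x\,r\sqrt{\log T}.$$
*If $s(1-\epsilon)\le1$, the factor $u_x$ can be omitted.*

*Proof.* Put $z=\tau_{F_{k^*}}(x)/q$, and let $E$ be the event in the definition of $Y_x$. We have
$$\min\{1,Y_x\}\le\min\{1,u_xz\}\,\mathbb 1_E. \tag{16}$$
For $z\le1$ this follows from (15). For $z>1$ the minimum on the right equals 1.

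On $E$ we have $\sqrt{qz}\le2d_{k^*}(x)$. Cauchy–Schwarz, (14) and Proposition 3 therefore give
$$\mathbf E[\sqrt z\,\mathbb 1_E]\le\frac2{\sqrt q}\sqrt{\mathbf E[Wd_{k^*}(x)^2]\;\mathbf E[W^{-1}]}\le Cr\sqrt{\log T}. \tag{17}$$
Since $\min\{1,u_xz\}\le u_x\sqrt z$, the first claim follows.

For the second claim, we need only consider $x>B$. Distinguishing the cases $z\le u_x^{-2}$ and $z>u_x^{-2}$ shows that
$$u_xz\le\sqrt z+u_x^{2s-1}z^s.$$
By Markov's inequality, $z\le\nu_t/(qx^p)$. Hence $\mathbf Ez^s\le ru_x^{-ps}$ by (15), and
$$u_x^{2s-1}\,\mathbf Ez^s\le r\,u_x^{s(1-\epsilon)-1}\le r.$$
Combining this with (16) and (17) proves the claim. ∎

### 7.3 Proof of Main Results

*Upper bound in (8).* First suppose $s(1-\epsilon)\le1$. Let $\widetilde U$ be $U$ clipped to $[-2,2]$. It agrees with $U$ on all laws of the rounded instances.

Given the history, $A_t$ and $k_t^*$ have the same distribution. Hence $\mathbf E\widetilde U(\bar F_A)=\mathbf E\widetilde U(\bar F_{k^*})$, and the Bayesian regret equals
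$$\mathbf E\big[\widetilde U(F_{k^*})-\widetilde U(\bar F_{k^*})\big]+\mathbf E\big[\widetilde U(\bar F_A)-\widetilde U(F_A)\big].$$
This is at most $\mathbf E\min\{4,(D_1)_+\}+\mathbf E(D_2)_+$. By (13), Lemma 1 with $\beta=a$, and Lemma 2, it is at most
$$C\ell\,\mathbf E[\xi_1^a+\xi_2^a]+4\sum_{x\in\mathcal X}\mathbf E\min\{1,Y_x\}\le C(\kappa^a+r)\log^{3/2}T.$$

If $s(1-\epsilon)>1$, use $\mathcal C_s\subseteq\mathcal C_{s_0}$ with $s_0=1/(1-\epsilon)$. By (4), the monitoring rate for $s_0$ is at most $\kappa^{s_0\epsilon/(1+2s_0\epsilon)}=\kappa^a$. The case just proved then gives the result. ∎

*Upper bound in (9).* Let $D_1',D_2'$ be obtained from $D_1,D_2$ by exchanging $\mathbf F$ and $\mathbf F'$. This also exchanges $k^*$ and $A$, and it preserves the joint distribution.

The terms involving $\bar F$ cancel in the sum of the four variables. On the event $A\ne k^*$,
$$D_1+D_2+D_1'+D_2'=\big[U(F_{k^*})-U(F_A)\big]+\big[U(F'_A)-U(F'_{k^*})\big]\ge\Delta .$$
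The Bayesian regret is therefore at most
$$4\,\mathbf P(A\ne k^*)\le8\,\mathbf P(D_1\ge\Delta/4)+8\,\mathbf P(D_2\ge\Delta/4). \tag{18}$$

Take $\beta=\min\{1/2,a_s\}$. We have $\ell^{\beta/a}=\ell$, because either $\ell=1$ or $\beta=a=1/2$. Markov's inequality and Lemma 1 give
$$\mathbf P\big(C\ell\xi_j^a\ge\Delta/8\big)\le C\kappa^\beta\log^{3/2}T,\qquad j=1,2. \tag{19}$$

It remains to control $\sum_xY_x$. By (15), $\mathbf P(\nu_t>qB^p)\le r$. When $\nu_t\le qB^p$ and $x>B$, we have $\tau_{F_{k^*}}(x)\le q(B/x)^p$, so (15) gives $Y_x\le(x/B)^{-\epsilon}$.

The set $\mathcal X$ is dyadic. Hence, for a large enough $C_0=C_0(\epsilon,\Delta)\ge1$, the terms with $x>C_0B$ sum to at most $\Delta/16$ on this event. The other terms have $u_x\le C_0$, so Lemma 2 gives
$$\mathbf P\Big(\sum_xY_x\ge\frac\Delta8\Big)\le r+\frac{16}\Delta\sum_{x\le C_0B}\mathbf E\min\{1,Y_x\}\le Cr\log^{3/2}T. \tag{20}$$
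Insert (13), (19) and (20) into (18). Since $\kappa^\beta\le\kappa^{a_s}+r$ by (4), this completes the proof of Theorem 1. ∎

*Proof of Corollaries 1 and 2.* If $g(u)\asymp u^\gamma$, then $\lambda(q)\asymp q^\theta$, and (3) gives $r\asymp\kappa^{\theta/(1+2\theta)}$. The inequality $\theta/(1+2\theta)\ge a$ rearranges to $\theta(1-\epsilon)\ge\epsilon$.

For CVaR, $g(q_*)>0$ forces $q_*>1-\alpha$. Hence $\sqrt\kappa\le r\le\sqrt{\kappa/(1-\alpha)}$. Both corollaries now follow from Theorem 1. ∎

*Proof of Proposition 4.* Put $t^\circ=\min\{t,T+1-t\}$. With at most one change point, the regime containing $t$ has at least $t^\circ$ rounds. Since $\sum_t\nu_t\le T$, it follows that $\nu_t\le T/t^\circ$.

In each half of the horizon, group the rounds according to $2^j\le t^\circ<2^{j+1}$. This produces $O(\log T)$ intervals. On an interval of length $n$, we have $n\le2^j$ and hence $\nu_t\le T/n$.

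Divide the rewards on this interval by $L(T/n)^{1/p}$. The resulting instance lies in $\mathcal C_\infty$ with horizon $n$ and at most two regimes. Run a fresh policy given by the upper bound in (8), or any policy if $n<2K$. In the original units, the cumulative regret on the interval is at most
$$C\,(T/n)^{1/p}\,n\,(K/n)^a\log^{3/2}T=C\,T\,(K/T)^a\log^{3/2}T.$$
Summing over the intervals and dividing by $T$ proves the claim. ∎
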